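# PERTURBED EMPIRICAL PROCESSES WITHOUT TRANSLATION INVARIANCE

Claude

*Autonomous unpublished manuscript*

Let $P_n$ be the empirical measure of an i.i.d. sample from a law $P$ on $\mathbb R^k$, and let $\mu_n$ be measures concentrating at zero. We prove a weak invariance principle for $(\mu_n*P_n-P)f$, $f\in\mathcal F$, in which $\mathcal F$ need not be translation invariant or satisfy an entropy condition, and $\mu_n$ may depend on the sample in any way. We assume that the bias is $o(n^{-1/2})$, that small translates of $P$ are dominated by a multiple of a law for which $\mathcal F$ is Donsker, and that the $\mu_n$ are dominated by a family of measures on a ball whose maximal operator has weak type $(p,p)$. For $p\ge2$ an $L^p$ envelope is also required. The full theorem mixes these hypotheses with invariance along a subspace and contains the theorem of Yukich (1989); his strong law is extended in the same way. There are two converses. For nonatomic $P$, we find exactly how fast the supports of the $\mu_n$ must shrink for all uniformly bounded $P$-Donsker classes to be covered. For $P$ comparable to its small translates and absolutely continuous probability measures $\mu_n$ on a ball, weak type $(2,2)$ near $\delta_0$ is necessary and sufficient for the stochastic effect of the perturbation to be uniformly negligible on all Donsker classes with square integrable envelope.

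*AMS Subject Classifications:* Primary: 60F17, 60F15; Secondary: 42B25, 62G07.

invariance principles \* laws of large numbers \* perturbed empirical measures \* maximal operators \* data-driven bandwidths

## 1. Introduction

Let $X_i$, $i\ge1$, be independent random vectors in $\mathbb R^k$ with law $P$, and let $P_n$ be the empirical measure of the first $n$ of them. For a class $\mathcal F$ of real Borel functions, $|\cdot|_{\mathcal F}$ is the supremum norm over $\mathcal F$. We write $f_y(x):=f(x+y)$, $\tau_yP:=P*\delta_y$ and $e_P(f,g):=(P(f-g)^2)^{1/2}$.

A *perturbation* is a finite signed Borel measure $\mu$ on $\mathbb R^k$ with $\mu(\mathbb R^k)=1$. Kernel density estimators are the main examples of perturbed empirical measures $\mu*P_n$. We have

$$(\mu*P_m-P)f=(P_m-P)f+D_m(\mu)f+B(\mu)f,\tag{1.1}$$

where

$$D_m(\mu)f:=\int(P_m-P)(f_y-f)\,d\mu(y),\qquad B(\mu)f:=\int P(f_y-f)\,d\mu(y).$$

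Whenever the bias $B(\mu)$ is mentioned, its integral is assumed to converge. The *weak invariance principle* for a sequence $\mu_n$ states that

$$\max_{m\le n}n^{-1/2}\Big|m(\mu_n*P_m-P)-\sum_{j\le m}Y_j\Big|_{\mathcal F}\to0\quad\text{in outer probability}.\tag{1.2}$$

Here the $Y_j$ are independent $P$-Brownian bridges with bounded, uniformly continuous paths, on a suitably enlarged probability space. For $\mu_n=\delta_0$, (1.2) is equivalent to $\mathcal F$ being $P$-Donsker (Dudley and Philipp, 1983; Dudley, 1984).

Extending work of Winter (1973) and Yamato (1973), Yukich (1989) proved two theorems for probability measures $\mu_n\to\delta_0$ independent of the sample. His Theorem 3.1 is a strong law of large numbers (SLLN) for bounded classes covered by finitely many small continuous brackets. His Theorem 4.2 gives (1.2) when $\mathcal F$ is $P$-Donsker and translation invariant, $\sup_fe_P(f,f_y)\to0$ as $y\to0$, and $n^{1/2}|B(\mu_n)|_{\mathcal F}\to0$.

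Yukich (1992) and van der Vaart (1994) refined the second result, still for translation invariant classes; the latter paper admits signed and random perturbations. Rost (2000) replaced invariance by a uniform entropy condition, and Gaenssler and Rost (2000) treated the SLLN. Radulović and Wegkamp (2000, 2009) and Giné and Nickl (2008) reached certain classes that are only pregaussian, using smooth densities and deterministic bandwidths that are not too small; see the discussion in Rohde and Strauch (2010). Data-driven bandwidths were studied for particular classes by Giné and Nickl (2009) and Sriperumbudur (2016). Beutner and Zähle (2023) considered functions of locally bounded variation and dependent data.

This paper treats arbitrary Donsker classes, uniformly over the perturbation. The main result, Theorem 4.1, shows that in each direction of $\mathbb R^k$ it is enough to have *either* invariance of the class *or* regularity of the law. Yukich's theorem is one extreme case. In the other, nothing is asked of the class beyond the Donsker property, even when the kernel and all $k$ bandwidths are chosen from the data with no lower bound on the bandwidths (Corollary 4.4). Theorems 4.2 and 4.3 give exact conditions on the law and on the perturbations. Classes that are not Donsker are outside the scope of these theorems.

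The method is to apply a maximal inequality to the norm of the symmetrized empirical process, regarded as a function of a common shift of the sample. This is an instance of the transference idea of Calderón (1968). Related Gaussian results for ergodic averages are due to Bourgain (1988), Weber (1996) and Talagrand (1996). In particular, Weber showed that the averages of a class with finite entropy integral form a Gaussian bounded set. Theorem 4.3 is in the spirit of Stein (1961), who derived weak type inequalities from convergence theorems.

Fix an orthogonal decomposition $\mathbb R^k=V\oplus W$ and write $y=v+w$ accordingly. Let $d:=\dim V$ and $V(r):=\{v\in V:\|v\|\le r\}$. Let $\lambda$ be Lebesgue measure on $V$, or the unit mass if $d=0$. Throughout, $1<p<\infty$.

**Definition 1.1.** A *smoothing family of radius $r$* is a set $M=\{\nu_t\}$ of finite positive measures on $V(r)$. The index $t$ ranges over a Borel subset of a Polish space, and $t\mapsto\nu_t(E)$ is Borel for every Borel set $E$. The family has *weak type $(p,A)$* if the operator $\mathcal M\varphi(u):=\sup_t\int\varphi(u+v)\,d\nu_t(v)$ satisfies

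$$\lambda\{\mathcal M\varphi>s\}\le A^ps^{-p}\int\varphi^p\,d\lambda$$

for all $s>0$ and all Borel $\varphi:V\to[0,\infty]$. We denote by $M[\eta]$ the set of perturbations $\mu$ such that $\int\min(\|y\|,1)\,d|\mu|(y)\le\eta$ and the image of $|\mu|$ under $y\mapsto v$ is at most some $\nu_t$.

The sets $\{\mathcal M\varphi>s\}$ are analytic, hence universally measurable. Testing with indicators of large balls shows that weak type $(p,A)$ forces $\nu_t(V)\le A$. A single probability measure has weak type $(p,1)$. The uniform laws on all boxes $\prod_i[-h_i,h_i]\subset V(r)$ form a family of weak type $(p,A)$, for every $p>1$ and some $A=A(p,d)$ (Jessen, Marcinkiewicz and Zygmund, 1935).

## 2. Preliminary results

We use outer integrals, so that no measurability condition on the classes is needed; see van der Vaart and Wellner (1996, Section 1.2), cited below as VW. Two facts will be used. First, a measurable cover for a $\sigma$-finite measure $\kappa$ is also a cover for every measure absolutely continuous with respect to $\kappa$. In particular, outer integrals are additive in the measure. Second, the outer integral of a function of some of the coordinates of a product space can be computed in the corresponding marginal.

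Let $\sigma_i$ be independent random signs. Let $\xi$ map $\mathbb R^k$ into a vector space with a seminorm, which may take the value $\infty$. For $q\ge1$ put

$$R_{n,q}(\xi,P):=n^{-1/2}\Big(\mathbb E_\sigma\int^*\Big\|\sum_{i\le n}\sigma_i\xi(x_i)\Big\|^q\,dP^n(x)\Big)^{1/q}.$$

For a class $\mathcal G$ of Borel functions we need two cases.

- $R_{n,q}(\mathcal G,P)$ refers to $\xi(x)=(g(x))_{g\in\mathcal G}$ with the supremum norm.
- $R_n(\mathcal G,M,P)$ refers to $q=1$ and $\xi(x)=(g(x+v))_{g,v}$, with the seminorm $\|z\|:=\sup_t\int^*\sup_g|z(g,v)|\,d\nu_t(v)$.

The first lemma is a form of the familiar contraction principle.

**Lemma 2.1.** *Let $P$ and $Q$ be laws.*

(i) *If $P\le CQ$, then $R_{n,q}(\xi,P)\le C\,R_{n,q}(\xi,Q)$.*

(ii) *If $\|\xi\|\le b$ and $s:=(P-CQ)^+(\mathbb R^k)\le\frac12$, then*

$$R_{n,q}(\xi,P)\le2C\,R_{n,q}(\xi,Q)+c_qb\,(n^{1/2}s+n^{-1/2}).$$

**Proof.** For $I\subset\{1,\dots,n\}$ let $T_I:=\sum_{i\in I}\sigma_i\xi(x_i)$, and let $T$ be the full sum. Then $T_I$ is the average of $T$ and of the sum obtained by reversing the signs outside $I$. Hence, under any law of $x$, the outer $q$th moment of $\|T_I\|$ is at most that of $\|T\|$.

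(i) Write $Q=\theta P+(1-\theta)P'$ with $\theta=1/C$. Then $Q^n=\sum_I\pi_IQ_I$, where $\pi_I=\theta^{|I|}(1-\theta)^{n-|I|}$, and $Q_I$ has factor $P$ on $I$ and $P'$ elsewhere. Since $\sum_I\pi_IT_I=\theta T$, convexity gives

$$\mathbb E_\sigma\int^*\|T\|^q\,dQ^n\ge\sum_I\pi_I\,\mathbb E_\sigma\int^*\|T_I\|^q\,dP^n\ge\theta^q\,\mathbb E_\sigma\int^*\|T\|^q\,dP^n.$$

(ii) Write $P=(1-s)P'+sP''$ with $P'=(P\wedge CQ)/(1-s)\le2CQ$, and expand $P^n$ in the same way. On the term with factor $P'$ on $I$, use $\|T\|\le\|T_I\|+b(n-|I|)$. Minkowski's inequality gives

$$R_{n,q}(\xi,P)\le R_{n,q}(\xi,P')+bn^{-1/2}\|Z\|_q,$$

where $Z$ is binomial $(n,s)$. Now use (i) and $\|Z\|_q\le c_q(ns+1)$. □

The next lemma is the transference step. Put $c_0:=2^{d/p}p/(p-1)$.

**Lemma 2.2.** *Let $M$ have radius $r$ and weak type $(p,A)$. Let $N$ be a law whose translates $\tau_vN$, $v\in V(2r)$, are all absolutely continuous with respect to one $\sigma$-finite measure $\kappa$. Then for every $\mathcal G$ and $n$,*

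$$\inf_{u\in V(r)}R_n(\mathcal G,M,\tau_uN)\le c_0A\sup_{v\in V(2r)}R_{n,p}(\mathcal G,\tau_vN).$$

**Proof.** For $x=(x_1,\dots,x_n)$ write $x+v:=(x_1+v,\dots,x_n+v)$. For fixed signs let $\Psi$ be a Borel cover, with respect to $\kappa^n$, of $x\mapsto n^{-1/2}|\sum_i\sigma_ig(x_i)|_{\mathcal G}$. Put

$$\Lambda(x):=\sup_t\int\Psi(x+v)\,d\nu_t(v).$$

This function is universally measurable. For $u\in V(r)$ and $v\in V(2r)$,

$$R_n(\mathcal G,M,\tau_uN)\le\mathbb E_\sigma\int\Lambda(x+u)\,dN^n,\qquad R_{n,p}(\mathcal G,\tau_vN)^p=\mathbb E_\sigma\int\Psi(x+v)^p\,dN^n.\tag{2.1}$$

Fix $x$ and let $\varphi(v):=\Psi(x+v)1_{V(2r)}(v)$. Then $\Lambda(x+u)=\mathcal M\varphi(u)$ for $u\in V(r)$. By the weak type inequality, the proportion of $V(r)$ on which this exceeds $s$ is at most $\min(1,(K/s)^p)$, where $K:=A\|\varphi\|_p\,\lambda(V(r))^{-1/p}$. Integration in $s$ gives

$$\frac1{\lambda(V(r))}\int_{V(r)}\Lambda(x+u)\,d\lambda(u)\le c_0A\Big(\frac1{\lambda(V(2r))}\int_{V(2r)}\Psi(x+v)^p\,d\lambda(v)\Big)^{1/p}.$$

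Integrate over $x$ and the signs, and apply Fubini's theorem, Jensen's inequality and (2.1). □

Our regularity condition on $P$ is that, for some law $Q$ and some $C<\infty$,

$$\tau_vP\le CQ\quad\text{for all }v\in V(3r).\tag{2.2}$$

It holds with $Q=P$ if $V=\{0\}$, and also if $P$ has a density whose logarithm is Lipschitz. If $P$ has a bounded density with compact support, it holds for small $r$ with $Q$ uniform on any bounded open neighbourhood of the support.

**Proposition 2.3.** *Assume (2.2), and let $M$ have radius $r$ and weak type $(p,A)$. Then for every $\mathcal G$ and $n$,*

$$R_n(\mathcal G,M,P)\le c_0AC\,R_{n,p}(\mathcal G,Q).$$

**Proof.** Let $S$ be the least measure dominating all $\tau_uP$, $u\in V(r)$. Its $Q$-density is the essential supremum of their $Q$-densities. Put $a:=S(\mathbb R^k)$ and $N:=S/a$.

For $u\in V(r)$ we have $\tau_{-u}P\le S$, so $P\le a\,\tau_uN$. For $v\in V(2r)$, (2.2) shows that $C\tau_{-v}Q$ dominates every $\tau_uP$, $u\in V(r)$. It therefore dominates $S$, so $\tau_vN\le(C/a)Q$. Apply Lemma 2.1(i), then Lemma 2.2 with $\kappa=Q$, then Lemma 2.1(i) again. □

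## 3. Maximal operators and the SLLN for perturbed empirical processes

In this section almost sure convergence refers to measurable covers.

**Theorem 3.1.** *Assume (2.2) and let $\mathcal F$ be uniformly bounded. Suppose that for every $\varepsilon>0$ there are $\delta>0$ and a uniformly bounded $Q$-Glivenko–Cantelli class $\mathcal G$ with the following property: each $f\in\mathcal F$ has $g,g'\in\mathcal G$ such that $P(g'-g)\le\varepsilon$ and*

$$g\le f_w\le g'\quad\text{for all }w\in W\text{ with }\|w\|\le\delta.$$

*If the families $M_n$ have radius $r$ and weak type $(p,A)$, and $\eta_n\to0$, then*

$$\sup_{\mu\in M_n[\eta_n]}|\mu*P_n-P|_{\mathcal F}\to0\quad\text{a.s.}$$

**Proof.** Fix $\varepsilon$, $\mathcal G$ and $\delta\le1$, and let $b$ bound $\mathcal F$ and $\mathcal G$. Let $\mathcal H_n$ consist of the functions $\int g_v\,d\rho(v)$, where $g\in\mathcal G$ and $\rho$ is a signed measure with $|\rho|$ at most some member of $M_n$. These functions are bounded by $Ab$. Symmetrization (VW, Lemma 2.3.6) and Proposition 2.3 give

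$$\sup_n\mathbb E^*|P_l-P|_{\mathcal H_n}\le2c_0AC\,l^{-1/2}R_{l,p}(\mathcal G,Q).$$

The right side tends to zero as $l\to\infty$, because $\mathcal G$ is bounded and $Q$-Glivenko–Cantelli.

Split the sample into blocks of length $l$. Then $|P_n-P|_{\mathcal H_n}$ is at most $2Abl/n$ plus an average of $\lfloor n/l\rfloor$ i.i.d. covers. These lie in $[0,2Ab]$ and have mean at most the above bound. Hoeffding's inequality and the Borel–Cantelli lemma, followed by $l\to\infty$, yield

$$|P_n-P|_{\mathcal H_n}\to0\quad\text{a.s.}\tag{3.1}$$

Next, $\tau_vP\to P$ in total variation as $v\to0$ in $V$. Indeed, averaging (2.2) shows that $P\ll Q*\gamma$, with $\gamma$ the standard normal law on $V$. The assertion is clear for measures with a bounded, uniformly continuous density with respect to $Q*\gamma$, and such densities are dense in $L^1(Q*\gamma)$.

Let $\mu\in M_n[\eta_n]$ and let $\mu'$ be its restriction to $\{\|y\|\le\delta\}$. On that set $|f_y-g_v|\le(g'-g)_v$, so

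$$\Big|(\mu*P_n)f-\int P_ng_v\,d\mu'\Big|\le\int P_n(g'-g)_v\,d|\mu'|+b\eta_n/\delta.$$

Replacing $P_n$ by $P$ in the two integrals costs at most $3|P_n-P|_{\mathcal H_n}$. By continuity in total variation, uniformly in $f$ and $\mu$,

$$\int Pg_v\,d\mu'=Pg+o(1),\qquad\int P(g'-g)_v\,d|\mu'|\le A\varepsilon+o(1).$$

Since $|Pg-Pf|\le\varepsilon$, (3.1) shows that the upper limit of the supremum in the theorem is a.s. at most $(A+1)\varepsilon$. □

### Applications

For $V=\{0\}$ we recover Theorem 3.1 of Yukich (1989). Take for $\mathcal G$ the finitely many infima and suprema of his continuous bracket functions over shifts of size at most $\delta$.

For $V=\mathbb R^k$ one may take $\mathcal G=\mathcal F$, so every uniformly bounded $Q$-Glivenko–Cantelli class qualifies. Given a kernel $K$ and a positive definite matrix $H$, let $K_H$ be the measure with density $(\det H)^{-1}K(H^{-1}\cdot)$. If $K$ is bounded with compact support and $H$ is diagonal, then $|K_H|$ is at most a fixed multiple of the uniform law on a box. The SLLN is therefore uniform over all diagonal $H$ with $\|H\|\le h_n\to0$.

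For general $H$ this fails, already for the indicator of one set. Thus the weak type hypothesis cannot be omitted.

**Proposition 3.2.** *Let $P$ be an absolutely continuous law and $K$ a probability density on $\mathbb R^2$. For each $\varepsilon>0$ there is an open set $U$ with $P(U)<\varepsilon$ such that, almost surely,*

$$\sup_{\|H\|\le h}(K_H*P_n)(U)=1\quad\text{for all }n\ge1\text{ and }h>0.$$

**Proof.** There is a Borel null set $E\subset\mathbb R^2$ such that every point lies on a line whose other points all belong to $E$ (Falconer, 1986, extending Nikodym, 1927). Call a direction $e$ *good* at $x$ for a set if $x+te$ lies in the set for almost all $t$.

For some arc $J$ of length $\pi/4$, the analytic set of points having a good direction for $E$ in $J$ has positive measure. By the Lebesgue density theorem, almost every point then has a good direction in $J$ for $E+\mathbb Q^2$. For each arc with rational endpoints, choose an invertible linear map sending $J$ into that arc. The union $E'$ of the corresponding images of $E+\mathbb Q^2$ is null, and at almost every point the good directions for $E'$ are dense. Choose an open $U\supset E'$ with $P(U)<\varepsilon$.

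Let $Y$ have density $K$ and fix a typical sample. For each $i$, the function

$$e\mapsto\Pr\nolimits_Y\{X_i+h(e\cdot Y)e\in U\}$$

is lower semicontinuous by Fatou's lemma, and equals one on a dense set. So, for any $\delta>0$, it exceeds $1-\delta$ on a dense open set. Pick $e$ in the intersection of these $n$ sets. Let $H$ have eigenvalue $h$ along $e$ and eigenvalue $s$ along $e^\perp$. As $s\downarrow0$, Fatou's lemma gives $\liminf(K_H*P_n)(U)\ge1-\delta$. □

## 4. Weak invariance principles for perturbed empirical processes

By (1.1), the task is to prove

$$\mathbb E^*\max_{m\le n}\ \sup_{\mu\in M_n[\eta_n]}n^{-1/2}m\,|D_m(\mu)|_{\mathcal F}\to0.\tag{4.1}$$

Let $\mathcal F^\circ:=\{f-Qf:f\in\mathcal F\}$, and let the envelope $F$ be a $Q$-measurable cover of $\sup_{g\in\mathcal F^\circ}|g|$.

**Theorem 4.1.** *Assume (2.2) and the following.*

(i) *$\mathcal F$ is $Q$-Donsker. If $p\ge2$, then also $F\in L^p(Q)$.*

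(ii) *$f_w\in\mathcal F$ for all $f\in\mathcal F$ and $w\in W$, and $\sup_fe_P(f,f_w)\to0$ as $w\to0$ in $W$.*

*Let the families $M_n$ have radius $r$ and weak type $(p,A)$, and let $\eta_n\to0$. Then $\mathcal F$ is $P$-Donsker and (4.1) holds. Moreover, with the $Y_j$ of the unperturbed invariance principle:*

(a) *If $\mu_n$ are arbitrary random perturbations with $\Pr^*\{\mu_n\notin M_n[\eta_n]\}\to0$, then (1.2) holds if and only if $n^{1/2}|B(\mu_n)|_{\mathcal F}\to0$ in outer probability.*

(b) *If $M_n=M$ and $\mu_n\in M[\eta_n]$ for all $n$, then (1.2) holds with $\mu_m$ in place of $\mu_n$ if and only if $\max_{m\le n}n^{-1/2}m|B(\mu_m)|_{\mathcal F}\to0$ in outer probability.*

Take $V=\{0\}$, $Q=P$, $p<2$ and $M_n=\{\delta_0\}$. Then $M_n[\eta]$ contains every probability measure with $\int\min(\|y\|,1)\,d\mu\le\eta$, and (a) gives Theorem 4.2 of Yukich (1989). Part (b) is the variant that he mentions and leaves aside. When $V=\mathbb R^k$, condition (ii) is empty.

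For the next three statements let $V=\mathbb R^k$. The first determines exactly when translation invariance can be deleted from Yukich's theorem, for bounded classes and perturbations with shrinking supports.

**Theorem 4.2.** *Let $P$ be nonatomic and $0<r_n\to0$. Put*

$$\beta(C):=\limsup_n\,n^{1/2}\sup_{\|y\|\le r_n}(\tau_yP-CP)^+(\mathbb R^k).$$

*The following are equivalent.*

(a) *$\beta(C)\to0$ as $C\to\infty$.*

(b) *(4.1) holds, with $\eta_n=Ar_n$, for every uniformly bounded $P$-Donsker class and all families $M_n$ of radius $r_n$ with a common weak type $(p,A)$.*

(c) *(1.2) holds for every uniformly bounded $P$-Donsker class and all nonrandom probability measures $\mu_n$ on $V(r_n)$ with $n^{1/2}|B(\mu_n)|_{\mathcal F}\to0$.*

For the uniform law on a cube, (a) says that $r_n=o(n^{-1/2})$. For the standard normal law it says that $r_n=O((\log n)^{-1/2})$. Indeed, in that case $(\tau_yP-CP)^+(\mathbb R^k)$ lies between $\frac12\Pr\{\ell>\log2C\}$ and $\Pr\{\ell>\log C\}$, where $\ell$ is normal with mean $\|y\|^2/2$ and variance $\|y\|^2$.

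The second statement concerns the maximal operator. If $M$ consists of probability measures, then $M[\eta]$ is a subfamily of $M$.

**Theorem 4.3.** *Assume (2.2) with $Q=P$. Let $M$ be a smoothing family of radius $r$ consisting of absolutely continuous probability measures. The following are equivalent.*

(a) *$M[\eta]$ has weak type $(2,A)$ for some $\eta>0$ and $A<\infty$.*

(b) *(4.1) holds with $M_n=M$, for all $\eta_n\to0$ and every $P$-Donsker class with $F\in L^2(P)$.*

(c) *The same holds for every class consisting of one function in $L^2(P)$.*

*If (a) fails and the density of $P$ is constant on $V(3r)$, there are $f\in L^2(P)$, $\eta_n\to0$ and measurable data-dependent $\mu_n\in M[\eta_n]$ with zero bias such that $n^{1/2}(\mu_n*P_n-P)f$ is not bounded in probability.*

Applying Theorem 4.1 with $p<2$, or Theorem 4.2, to multiples of the uniform laws on boxes gives the following.

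**Corollary 4.4.** *Let $h_n\to0$ and $L<\infty$. Assume one of these conditions:*

1. *$P$ has a density with Lipschitz logarithm, and $\mathcal F$ is $P$-Donsker.*
2. *$P$ has a bounded density with compact support, and $\mathcal F$ is Donsker for the uniform law on a bounded open neighbourhood of that support.*
3. *$P$ is standard normal, $\mathcal F$ is uniformly bounded and $P$-Donsker, and $h_n=O((\log n)^{-1/2})$.*

*Then*

$$\mathbb E^*\sup_{K,H}n^{1/2}\big|K_H*(P_n-P)-(P_n-P)\big|_{\mathcal F}\to0.$$

*The supremum is over all kernels with $\int K=1$ and $|K|\le L1_{[-1,1]^k}$, and all positive diagonal $H$ with $\|H\|\le h_n$. In particular, (1.2) holds for any data-driven choice of such $K$ and $H$ whose bias is $o(n^{-1/2})$ in outer probability.*

### Proof of Theorem 4.1

Write $S_m:=n^{-1/2}m(P_m-P)$. We use three standard facts.

First, symmetrization and Lévy's inequality (VW, Lemma 2.3.6 and Proposition A.1.2) give, for any class $\mathcal H$ of integrable functions,

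$$\mathbb E^*\max_{m\le n}|S_m|_{\mathcal H}\le4R_{n,1}(\mathcal H,P).\tag{4.2}$$

Second, let $\mathcal F$ be $Q$-Donsker and put $\mathcal F_\delta:=\{g-g':g,g'\in\mathcal F^\circ,\ e_Q(g,g')<\delta\}$. Then $\mathcal F^\circ$ is totally bounded for $e_Q$, $s^2Q\{F>s\}\to0$ as $s\to\infty$, and

$$\sup_nR_{n,1}(\mathcal F^\circ,Q)<\infty,\qquad\lim_{\delta\downarrow0}\limsup_nR_{n,1}(\mathcal F_\delta,Q)=0\tag{4.3}$$

(VW, Lemmas 2.3.6, 2.3.9 and 2.3.11). In particular, (i) gives $F\in L^p(Q)$ for $p<2$ as well.

Third, the Hoffmann-Jørgensen inequality (VW, Proposition A.1.6) gives, with $Z_i$ i.i.d. of law $Q$,

$$R_{n,p}(\mathcal F_\delta,Q)\le c_p\Big(R_{n,1}(\mathcal F_\delta,Q)+n^{-1/2}\big\|\max_{i\le n}F(Z_i)\big\|_p\Big).\tag{4.4}$$

Since $P\le CQ$, Lemma 2.1(i), (4.2) and (4.3) show that the $P$-empirical process is asymptotically equicontinuous for a totally bounded semimetric. Hence $\mathcal F$ is $P$-Donsker.

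**Lemma 4.5.** *Assume (i). For each $\varepsilon>0$ there is a map $\pi$ from $\mathcal F^\circ$ into a finite subset of $C_c^\infty(\mathbb R^k)$ such that $\mathcal G:=\{g-\pi g:g\in\mathcal F^\circ\}$ satisfies*

$$\limsup_nR_{n,p}(\mathcal G,Q)\le\varepsilon.$$

*If $\mathcal F$ is uniformly bounded, $\mathcal G$ may be taken bounded by a constant independent of $\varepsilon$.*

**Proof.** The last term of (4.4) tends to zero. For $p\ge2$ this holds because $F\in L^p(Q)$ implies $\|\max_iF(Z_i)\|_p=o(n^{1/p})$. For $p<2$ its $p$th power is at most

$$\int_0^\infty ps^{p-1}\min\big(1,nQ\{F>sn^{1/2}\}\big)\,ds,$$

which tends to zero by dominated convergence.

Choose $\delta$ with $\limsup_nR_{n,p}(\mathcal F_\delta,Q)\le\varepsilon/2$, and a finite $\delta$-net $g^1,\dots,g^J$ of $\mathcal F^\circ$. Put $q:=\max(p,2)$; the $g^j$ belong to $L^q(Q)$. By the inequalities of Khintchine and Minkowski, $R_{n,p}(\{h\},Q)\le c_q\|h\|_{L^q(Q)}$ for any single function $h$. Choose $\psi^j\in C_c^\infty$ with

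$$c_q\sum_j\|g^j-\psi^j\|_{L^q(Q)}\le\varepsilon/2$$

and $\sup|\psi^j|\le\sup|g^j|+1$. Set $\pi g:=\psi^j$ for the first $j$ with $e_Q(g,g^j)<\delta$. □

Now split

$$f_y-f=(f_w-f)+\big((f_w)_v-f_w\big).\tag{4.5}$$

Let $\mu\in M_n[\eta_n]$ and $\delta\le1$. Then $|\mu|(\mathbb R^k)\le A$ and $|\mu|\{\|y\|>\delta\}\le\eta_n/\delta$. Since $f_w\in\mathcal F$,

$$\Big|\int S_m(f_w-f)\,d\mu\Big|\le A\sup_{f\in\mathcal F,\ \|w\|\le\delta}|S_m(f_w-f)|+2(\eta_n/\delta)|S_m|_{\mathcal F}.$$

Use (ii), (4.2), and (4.3) with $P$ in place of $Q$. The maximum over $m$ of the right side then tends to zero in outer mean, as $n\to\infty$ and then $\delta\downarrow0$. This disposes of the first term in (4.5).

For the second term, let $\mathcal H_n$ be the class of functions

$$h(x):=\int\big(f_w(x+v)-f_w(x)\big)\,d\mu(y),\qquad f\in\mathcal F,\ \mu\in M_n[\eta_n].$$

The integrand is bounded by $F(x+v)+F(x)$. Proposition 2.3, applied with sample size one to the truncations of $F$, shows that $\sup_t\int F(x+v)\,d\nu_t(v)$ is $P$-integrable. So all $h\in\mathcal H_n$ are defined outside one $P$-null set, where we set them equal to zero, and they have an integrable envelope. By Fubini's theorem, the second term of (4.5) contributes exactly $S_mh$ to $n^{-1/2}mD_m(\mu)f$. By (4.2), it remains to prove that $R_{n,1}(\mathcal H_n,P)\to0$.

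Take $\pi$ and $\mathcal G$ from Lemma 4.5. For each $y$ put $g:=f_w-Qf_w\in\mathcal F^\circ$. The integrand defining $h$ equals

$$(g-\pi g)(x+v)-(g-\pi g)(x)+\big(\pi g(x+v)-\pi g(x)\big).$$

Write $\psi^j(x)=\int e^{\mathrm iz\cdot x}\hat\psi^j(z)\,dz$ and note that $|e^{\mathrm iz\cdot v}-1|\le(2+\|z\|)\min(\|y\|,1)$. It follows that

$$n^{-1/2}\Big|\sum_i\sigma_i\big(\pi g(X_i+v)-\pi g(X_i)\big)\Big|\le\min(\|y\|,1)\,\Gamma_n,$$

where

$$\Gamma_n:=\sum_j\int(2+\|z\|)\,|\hat\psi^j(z)|\,\Big|n^{-1/2}\sum_i\sigma_ie^{\mathrm iz\cdot X_i}\Big|\,dz.$$

Here $\mathbb E\Gamma_n\le K_\varepsilon:=\sum_j\int(2+\|z\|)|\hat\psi^j(z)|\,dz<\infty$.

Bound the other two terms, for each $y$, by their suprema over $\mathcal G$. Then take the outer integral with respect to $|\mu|$; no measurability of $\pi$ is needed. We obtain

$$R_{n,1}(\mathcal H_n,P)\le R_n(\mathcal G,M_n,P)+A\,R_{n,1}(\mathcal G,P)+K_\varepsilon\eta_n.\tag{4.6}$$

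By Proposition 2.3 and Lemma 2.1(i), the upper limit of the right side is at most $(c_0+1)AC\varepsilon$. This proves (4.1).

Part (a) follows from (1.1), (4.1) and the unperturbed invariance principle. For (b), the estimates above show that

$$a_m:=\mathbb E^*\sup_{\mu\in M[\eta_m]}|D_m(\mu)|_{\mathcal F}$$

is finite for each $m$. Choose $l_n\to\infty$ so slowly that $n^{-1/2}\sum_{m<l_n}ma_m\to0$. For $l_n\le m\le n$ apply (4.1) with $\sup_{m\ge l_n}\eta_m$ in place of $\eta_n$. Thus $\max_{m\le n}n^{-1/2}m|D_m(\mu_m)|_{\mathcal F}\to0$ in outer mean, and (1.1) again applies. □

### Proof of Theorem 4.2

*(a) implies (b).* First, $P$ is absolutely continuous. If $E$ is Lebesgue null, Fubini's theorem gives arbitrarily small $y$ with $P(E+y)=0$. For these, $(\tau_yP-CP)^+(\mathbb R^k)\ge P(E)$, so (a) forces $P(E)=0$.

Define $\beta'$ as $\beta$, with $2r_n$ in place of $r_n$. Translating twice gives

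$$\beta'(C_1C_2)\le\beta(C_1)+C_1\beta(C_2).$$

Since $\beta'$ is nonincreasing, $\beta'(C)\to0$ too.

Take $\mathcal G$ from Lemma 4.5 with $Q=P$, bounded by a constant $b$ independent of $\varepsilon$. As all functions are bounded, (4.6) holds without assuming (2.2). Note that $(P-C\tau_uP)^+$ and $(\tau_{-u}P-CP)^+$ have the same mass.

Apply Lemma 2.1(ii) to pass from $P$ to $\tau_uP$. Then apply Lemma 2.2 with $N=P$, radius $r_n$ and $\kappa=\lambda$. Finally apply Lemma 2.1(ii) to pass from $\tau_vP$ back to $P$. For all large $C_1$ and $C_2$ this gives

$$\limsup_nR_n(\mathcal G,M_n,P)\le c_1Ab\,\beta(C_1)+2C_1c_0A\big(2C_2\varepsilon+c_pb\,\beta'(C_2)\big).$$

The right side can be made arbitrarily small by choosing $C_1$, then $C_2$, then $\varepsilon$. Now (4.6) and (4.2) give (4.1).

*(b) implies (c).* Take $M_n=\{\mu_n\}$ and use (1.1).

*(c) implies (a).* If (a) fails, there is $c\in(0,1)$ with $\beta(C)>c$ for all $C$. The Hahn decomposition and nonatomicity give integers $n_j\uparrow\infty$, vectors $\|y_j\|\le r_{n_j}$ and Borel sets $E_j$ with

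$$\tau_{y_j}P(E_j)=cn_j^{-1/2},\qquad P(E_j)\le4^{-j}n_j^{-1/2}.$$

Let $\mathcal F$ consist of the indicators of all subsets of $E_j$ with at most $n_j^{1/2}$ points, $j\ge1$. Every $f\in\mathcal F$ and each of its translates vanishes $P$-a.e., so the bias is identically zero. Since the sample points are a.s. distinct,

$$\mathbb E^*\,n^{1/2}|P_n-P|_{\mathcal F}\le\sum_j\min\big(4^{-j}(n/n_j)^{1/2},\,(n_j/n)^{1/2}\big).$$

The $j$th term is at most $2^{-j}$ and tends to zero as $n\to\infty$. Hence $\mathcal F$ is $P$-Donsker, and its Brownian bridge is identically zero.

Put $\mu_n:=\delta_{y_j}$ for $n=n_j$, and $\mu_n:=\delta_0$ otherwise. For $n=n_j$,

$$n^{1/2}|\mu_n*P_n-P|_{\mathcal F}\ge n^{-1/2}\min\big(\#\{i\le n:X_i+y_j\in E_j\},\ \lfloor n^{1/2}\rfloor\big)\quad\text{a.s.}$$

The right side tends to $c$ in probability, so (1.2) fails. □

The class just constructed satisfies every hypothesis of Theorem 4.2 of Yukich (1989) except translation invariance.

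### Proof of Theorem 4.3

Theorem 4.1, applied to $M[\eta]$, shows that (a) implies (b). Clearly (b) implies (c). Suppose now that (a) fails.

Averaging (2.2) shows that $P$ is within a factor $C$ of its convolution with the uniform law on $V(3r)$. Also, the support of $P$ is invariant under small translations and so equals $\mathbb R^k$. Therefore $P$ has a density that is bounded, and bounded away from zero on compact sets.

Let $\mathcal M_j$ be the maximal operator of $M[1/j]$. Suppose that an inequality

$$s^2\lambda\{u\in V(r):\mathcal M_j\varphi(u)>s\}\le A^2\int\varphi^2\,d\lambda$$

held for all $\varphi\ge0$ vanishing outside $V(2r)$. Summing over a cover of $\mathbb R^k$ by translates of $V(r)$, with bounded overlap of their doubles, would give (a). So no such inequality holds.

Starting from $n_0:=1$, we can therefore choose inductively $s_j>0$ and $\varphi_j\ge0$ vanishing outside $V(2r)$, with $\|\varphi_j\|_{L^2(\lambda)}\le2^{-j}$ and

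$$s_j^2a_j>j^2(n_{j-1}+2),\qquad\text{where }a_j:=P\{\mathcal M_j\varphi_j>s_j\}.$$

Put $n_j:=\lceil(n_{j-1}+1)/a_j\rceil$. Then $n_j>n_{j-1}$, $1/n_j\le a_j$ and $s_j\ge jn_j^{1/2}$. Choose a Borel set $E_j\subset\{\mathcal M_j\varphi_j>s_j\}$ with $P(E_j)=1/n_j$.

Let $f:=\sum_j\varphi_j$, redefined as zero on the null set where the sum is infinite. This change does not affect the averages $h_\nu:=\int f_y\,d\nu(y)$, $\nu\in M$, because $\nu$ is absolutely continuous. We have $f\in L^2(P)$, and $\|h_\nu\|_{L^2(P)}\le K$ for a constant $K$ independent of $\nu$.

The family $M[1/j]$ has a countable subfamily dense in total variation, and $\nu\mapsto h_\nu(x)$ is lower semicontinuous in that norm. So we can choose $\nu(x)$ in this subfamily, measurably in $x\in E_j$, such that $h_{\nu(x)}(x)>jn_j^{1/2}$.

For $n_j\le n<n_{j+1}$ put $\eta_n:=1/j$. If $n=n_j$ and exactly one sample point $X_i$ lies in $E_j$, put $\mu_n:=\nu(X_i)$. Otherwise let $\mu_n$ be a fixed member of $M[1/j]$.

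Take $n=n_j$. Exactly one sample point lies in $E_j$ with probability $(1-1/n)^{n-1}\ge e^{-1}$. For each $i$, Chebyshev's inequality conditional on $X_i$ gives

$$\Pr\Big\{X_i\in E_j,\ \Big|\sum_{l\ne i}\big(h_{\nu(X_i)}(X_l)-Ph_{\nu(X_i)}\big)\Big|>2Kn^{1/2}\Big\}\le\frac1{4n}.$$

Summing over $i$, we find that with probability at least $e^{-1}-\frac14>0$,

$$n^{1/2}(P_n-P)h_{\mu_n}\ge j-3K.$$

Since $n^{1/2}(P_n-P)f$ is bounded in probability, $n^{1/2}D_n(\mu_n)f$ is not. Thus (c) fails.

Finally, if the density of $P$ is constant on $V(3r)$, then $Pf_y=Pf$ for $\|y\|\le r$. The bias vanishes, and the last assertion follows from (1.1). □

## References

E. Beutner and H. Zähle, Donsker results for the empirical process indexed by functions of locally bounded variation and applications to the smoothed empirical process, Bernoulli 29 (2023) 205–228.

J. Bourgain, Almost sure convergence and bounded entropy, Israel J. Math. 63 (1988) 79–95.

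A.P. Calderón, Ergodic theory and translation-invariant operators, Proc. Nat. Acad. Sci. USA 59 (1968) 349–353.

R.M. Dudley, A course on empirical processes, in: Lecture Notes in Math., Vol. 1097 (Springer, Berlin, 1984) pp. 1–142.

R.M. Dudley and W. Philipp, Invariance principles for sums of Banach space valued random elements and empirical processes, Z. Wahrsch. Verw. Gebiete 62 (1983) 509–552.

K.J. Falconer, Sets with prescribed projections and Nikodym sets, Proc. London Math. Soc. (3) 53 (1986) 48–64.

P. Gaenssler and D. Rost, On uniform laws of large numbers for smoothed empirical measures, in: High Dimensional Probability II (Birkhäuser, Boston, 2000).

E. Giné and R. Nickl, Uniform central limit theorems for kernel density estimators, Probab. Theory Related Fields 141 (2008) 333–387.

E. Giné and R. Nickl, An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation, Probab. Theory Related Fields 143 (2009) 569–596.

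B. Jessen, J. Marcinkiewicz and A. Zygmund, Note on the differentiability of multiple integrals, Fund. Math. 25 (1935) 217–234.

O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, Fund. Math. 10 (1927) 116–168.

D. Radulović and M. Wegkamp, Weak convergence of smoothed empirical processes: beyond Donsker classes, in: High Dimensional Probability II (Birkhäuser, Boston, 2000).

D. Radulović and M. Wegkamp, Uniform central limit theorems for pregaussian classes of functions, in: High Dimensional Probability V, IMS Collections, Vol. 5 (2009) pp. 84–102.

A. Rohde and C. Strauch, Uniform central limit theorems for multidimensional diffusions, arXiv:1010.3604 (2010).

D. Rost, Limit theorems for smoothed empirical processes, in: High Dimensional Probability II (Birkhäuser, Boston, 2000).

B. Sriperumbudur, On the optimal estimation of probability measures in weak and strong topologies, Bernoulli 22 (2016) 1839–1893.

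E.M. Stein, On limits of sequences of operators, Ann. of Math. 74 (1961) 140–170.

M. Talagrand, Applying a theorem of Fernique, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 779–799.

A.W. van der Vaart, Weak convergence of smoothed empirical processes, Scand. J. Statist. 21 (1994) 501–504.

A.W. van der Vaart and J.A. Wellner, Weak Convergence and Empirical Processes (Springer, New York, 1996).

M. Weber, Coupling of the GB set property for ergodic averages, J. Theoret. Probab. 9 (1996) 105–112.

B.B. Winter, Strong uniform consistency of integrals of density estimators, Canad. J. Statist. 1 (1973) 247–253.

H. Yamato, Uniform convergence of an estimator of a distribution function, Bull. Math. Statist. 15 (1973) 69–78.

J.E. Yukich, A note on limit theorems for perturbed empirical processes, Stochastic Process. Appl. 33 (1989) 163–173.

J.E. Yukich, Weak convergence of smoothed empirical processes, Scand. J. Statist. 19 (1992) 271–279.
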